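# THE STORAGE REQUIRED BY OPTIMALLY EFFICIENT ALGORITHMS FOR SYSTEMS OF NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods which find a simple zero of $n$ equations with Lipschitz Jacobian by evaluating one component at a time. Arithmetic is exact, storage is counted in real words, and the overhead is assumed to grow subexponentially with the number of evaluations. Brent's methods have Ostrowski efficiency $(2+o(1))(\log n)/n$ and use about $n^2$ words. We prove that this efficiency is attainable if and only if the storage is at least $n^{2-o(1)}$. With $n^{2-\varepsilon}$ words, the best efficiency lies asymptotically between $2-4\sqrt\varepsilon$ and $2-\varepsilon$ times $(\log n)/n$. In contrast, any algorithm which solves linear systems *exactly* with $(\frac12+o(1))n^2$ component evaluations needs $(\frac14-o(1))n^2$ words, and this is sharp. The new methods avoid that barrier by superposing many vectors at different scales. They require very high precision and are of theoretical interest.

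## 1. Introduction

Suppose that a zero $x^*$ of $f:R^n\to R^n$ is approximated using values of individual components $f_l$. Following Brent (1973), we count $n$ such values as one unit of work. If the iterate $x_i$ costs $w_i$ units, the *efficiency* is

$$E=\liminf_{i\to\infty}\frac{\log(-\log\|x_i-x^*\|)}{w_1+\cdots+w_i}.$$

The discrete Newton method has $E\sim(\log 2)/n$. By reusing each approximate Jacobian, Shamanskii (1967) obtains $E\sim(\log n)/n$. Brown (1969) halves the number of evaluations by sampling each component only on the flat where the earlier linearized components vanish. Brent's methods $T_k$ combine both savings, giving $E\sim2(\log n)/n$ with $n^2+O(n)$ words. Brent's comparison of methods assumes that their storage requirements are comparable, and he leaves open a sharp bound on the efficiency.

Quadratic storage appears unavoidable here, since a flat of dimension $n/2$ has $n^2/4$ parameters. We shall see that this argument can be made rigorous for exact linear solvers, but that its conclusion is false for iterative methods.

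A *method with storage $S$* is a deterministic computation tree, possibly infinite, acting on $S$ real registers which initially contain the starting point and zeros. A node may do one of the following:

- assign a constant or a copy of a register;
- perform one of $+,-,\times,/,\sqrt{\ }$;
- branch on a sign;
- evaluate a specified component of $f$ at the point held in the first $n$ registers.

Undefined operations return $0$. The position in the tree is not charged as storage. The iterates are among the evaluation points, and a method which stops is regarded as repeating its last evaluation.

We assume that at most $N(t)$ nodes precede the $t$th evaluation on any path, where $\log N(t)=o(t)$ for fixed $n$. The purpose of this condition is to prevent a register from being used as an unlimited string of digits. It holds whenever the overhead per evaluation is bounded.

Let $\mathcal F_\beta$ consist of the systems for which $\|J(x^*)\|\le\beta$, $\|J(x^*)^{-1}\|\le\beta$, and the Jacobian $J$ has Lipschitz constant at most $\beta$ in the ball of radius $1/\beta$ about $x^*$. Norms are Euclidean. Let $E(n,S)$ be the supremum of the numbers $e$ for which some method with storage $S$ has efficiency at least $e$ on every $\mathcal F_\beta$, from all starting points within a positive distance (depending on $\beta$) of $x^*$.

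In §§ 2 to 4 we construct methods with subquadratic storage, and in § 5 we bound the efficiency of all methods. For fixed $0<\varepsilon<1$, Theorems 1 and 2 give

$$2-4\sqrt\varepsilon-o(1)\le\frac{nE(n,n^{2-\varepsilon})}{\log n}\le2-\varepsilon+o(1).\tag{1}$$

They also show that, for $S_n\ge n$,

$$E(n,S_n)\sim\frac{2\log n}{n}\quad\text{if and only if}\quad S_n\ge n^{2-o(1)},\tag{2}$$

and that additional storage does not improve the constant 2. In § 6 we prove the threshold $n^2/4$ for exact linear solvers. Comparisons and open questions are given in § 7.

Rabin (1972) showed that about $n^2/2$ scalar products are needed to solve a linear system when storage is unrestricted. The first step of § 6 is an analogue of his bound. Our use of block Hankel matrices follows Eberly, Giesbrecht, Giorgi, Storjohann and Villard (2006). Lemma 2 is a form of deadbeat pole assignment, and is closely related to the IDR method of Sonneveld and van Gijzen (2008) and its reuse for several right sides (Neuenhofen (2016)). That approximation can be cheaper than exact computation was discovered for matrix products by Bini, Capovani, Romani and Lotti (1979). The use of many right sides in § 5 is suggested by Yao's (1990) argument for inverting a permutation with advice.

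Lower bounds on memory, measured in bits, are known for nonsmooth convex minimization: see Marsden, Sharan, Sidford and Valiant (2022) and Menart, Nikolov and Shamir (2026). These do not concern the order of local convergence. We know of no earlier result like (2) or Theorem 3.

## 2. An illustration: products with a Schur complement

Let

$$M=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad M'=D-CA^{-1}B.$$

Suppose that $M$ is available only through products with vectors, and that we know a matrix $P$ for which $T=AP$ satisfies $T^m=I$. Then $A^{-1}=PT^{m-1}$, so a product with $M'$ costs $m+1$ products with $M$. The following lemma gives $r$ products with $M'$, approximately, for only $r+m$ products with $M$.

**Lemma 1.** *Let $v_0,\dots,v_{r-1}$ be unit vectors and $0<\mu<1$. Put $u_t=\mu^tv_t$ for $t<r$ and $u_t=0$ for $t\ge r$. Starting from $z_0=0$, compute*

$$\begin{pmatrix}z_{t+1}\\y_t\end{pmatrix}=M\begin{pmatrix}Pz_t\\u_t\end{pmatrix}\qquad(0\le t<r+m).$$

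*Then*

$$\mu^{-t}(y_t-y_{t+m})=M'v_t+O(\mu)\qquad(0\le t<r).\tag{3}$$

*This remains true if $P$ has error $O(\mu^r)$ and each product $Mv$ has error $O(\mu^r\|v\|)$. The constants depend only on $m$, $r$, the norms of $M$ and $P$, and the constants in these error bounds.*

*Proof.* We have $z_{t+1}=Tz_t+Bu_t$. Since $T^m=I$,

$$z_{t+m}-z_t=\sum_{i=0}^{m-1}T^{m-1-i}Bu_{t+i}=\mu^t\bigl(T^{m-1}Bv_t+O(\mu)\bigr).$$

Now $y_t-y_{t+m}=D(u_t-u_{t+m})-CP(z_{t+m}-z_t)$, and (3) follows. The stated errors change each $z_t$ and $y_t$ by $O(\mu^r)$, and hence change the left side of (3) by $O(\mu)$. ∎

Thus the earlier, larger vectors cancel because $T^m=I$, while the later ones are too small to interfere. If $r\gg m$, each row of $M$ is used about once per product with $M'$, just as if $A^{-1}B$ had been stored.

## 3. A class of methods based on block elimination

Fix an integer $p\ge1$ and $0<\varepsilon<1/p$. For large $n$, set

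$$L=\lceil\log n\rceil,\quad q=\lceil Ln^\varepsilon\rceil,\quad m=qL^2,\quad r=Lm,\quad \kappa=\Bigl\lfloor\frac{n}{L(m+1)^p}\Bigr\rfloor .$$

Then $mr^{p-1}=o(n)$. By adjoining $o(n)$ trivial equations and unknowns, we may assume that $n=pb$, where $b$ is a multiple of $mr^{p-1}$.

For a divisor $l$ of $b$, let $U_l$ have the columns $e_1,e_{1+l},\dots,e_{1+b-l}$ of the identity of order $b$. For a matrix $A$ of order $b$, define the square matrices

$$K=(U_{qL},AU_{qL},\dots,A^{qL-1}U_{qL}),\qquad O_l=\begin{pmatrix}U_l^T\\U_l^TA\\\vdots\\U_l^TA^{l-1}\end{pmatrix}.$$

Call $A$ *regular* if $A$, $K$, $O_q$ and $O_m$ are nonsingular. In that case let $Z$ be the last $b/m$ columns of $O_m^{-1}$, and put

$$G=(A^{-1}-A^{m-1})Z,\qquad P=I+GU_m^T.\tag{4}$$

We shall see that $(AP)^m=I$. The matrix $G$ is computed as follows.

(a) Form the blocks $A^iU_{qL}$ successively, retaining the table of matrices $U_q^TA^iU_{qL}$ for $0\le i<q+qL$. This table contains all entries of $H_0=O_qK$, of $H_1=O_qAK$, and of $U_m^TK$.

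(b) From the table, compute $\hat G=K^{-1}G$. To do so, note that $\hat A=K^{-1}AK=H_0^{-1}H_1$ and that $O_mK$ has block rows $(U_m^TK)\hat A^i$. Then $\hat G$ is $\hat A^{-1}-\hat A^{m-1}$ times the last $b/m$ columns of $(O_mK)^{-1}$.

(c) Compute $G=K\hat G$ by Horner's rule.

For a matrix $M$ of order $n$, let $M_1=M$, let $A_k$ be the leading block of order $b$ in $M_k$, and let $M_{k+1}$ be the Schur complement of $A_k$ in $M_k$. Call $M$ regular if $A_1,\dots,A_p$ are regular. Let $G_k$ and $P_k$ be given by (4) with $A=A_k$.

The method uses a fixed matrix $\Omega$, chosen at the start as in Lemma 3 below. If $x$ is the current iterate and $f(x)\ne0$, the next iterate is found in three steps.

1. Save $f(x)$. Put $h=\|f(x)\|$ and $\mu_j=h^{r^{p-1-j}}$ for $0\le j<p$. Let $M=J(x)\Omega$. Whenever a component of $Mv$ is required, with $v\neq0$, use the approximation
$$(Mv)_l\simeq\|v\|\,\frac{f_l(x+\mu_0\Omega v/\|v\|)-f_l(x)}{\mu_0}.\tag{5}$$

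2. For $k=1,\dots,p$, compute $G_k$ by (a) to (c), making the products with $A_k$ in batches of $r^{k-1}$. These batches are defined recursively. Let $M^{(k)}$ be the leading submatrix of $M$ of order $kb$, so that $M^{(k)}_k=A_k$. A batch of $r^j$ products with $M^{(k)}_{j+1}$ is divided into groups of $r$. After normalizing the vectors, apply Lemma 1 to all the groups side by side, with $P=P_j$ and $\mu=\mu_j$. This calls for $r+m$ batches of $r^{j-1}$ products with $M^{(k)}_j$. Products with $M^{(k)}_1$ are given by (5).

3. Starting from $y=x$, perform $\kappa$ times the correction $y\leftarrow y-\Omega M^{-1}f(y)$, and take the result as the next iterate. Apply $M^{-1}$ by recursive block elimination, using $A_k^{-1}=P_k(A_kP_k)^{m-1}$. Here each product with $M_{k+1}$ is made from $m+1$ products with $M_k$, as at the beginning of § 2.

## 4. A local convergence theorem

**Theorem 1.** *Fix $p\ge1$ and $0<\varepsilon<1/p$, and let $n$ be sufficiently large. The method of § 3 uses at most $n^{2-\varepsilon}$ words. For $f\in\mathcal F_\beta$, it converges with order at least $\kappa+1$ from every point within a distance of $x^*$ which depends only on $n,p,\varepsilon$ and $\beta$. After a bounded initial cost, each iteration uses at most $(1+o(1))n^2(p+1)/(2p)$ component evaluations. Consequently,*

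$$E(n,n^{2-\varepsilon})\ge\Bigl(\frac{2p(1-p\varepsilon)}{p+1}-o(1)\Bigr)\frac{\log n}{n}.$$

Taking $p=\lfloor\varepsilon^{-1/2}\rfloor$ gives the lower bound in (1). The proof needs two more lemmas.

**Lemma 2.** *If $A$ is regular, then $(AP)^m=I$. Steps* (a) *to* (c) *use $O(b^2/q)$ words and at most $(1+2/L)b$ products with $A$. These products occur in sets whose sizes are multiples of $b/m$.*

*Proof.* By definition, $U_m^TA^iZ$ is $0$ for $i<m-1$ and is $I$ for $i=m-1$. Hence $O_m(Z,AZ,\dots,A^{m-1}Z)$ is block antitriangular with identity blocks on its antidiagonal. The columns of the matrices $A^iZ$, $i<m$, therefore form a basis. The matrix

$$AP=A+(Z-A^mZ)U_m^T$$

maps $A^iZ$ to $A^{i+1}Z$ for $i<m-1$, and maps $A^{m-1}Z$ to $Z$. Thus $(AP)^m=I$.

Step (a) has fewer than $q+qL$ rounds of $b/(qL)$ products. Step (c) has fewer than $qL$ rounds of $b/m$ products. The table has at most $2b^2/q$ entries, and the other arrays are smaller.

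A nonsingular system whose entries can be generated on demand is solved exactly, with $O(b)$ extra words, by conjugate gradients on the normal equations. Step (b) needs only two nested levels of such solutions, and no products with $A$. ∎

**Lemma 3.** *There is a finite list of matrices $\Omega$, whose entries can be generated with $O(1)$ words, with the following property. If $f\in\mathcal F_\beta$ and the starting point is sufficiently close to $x^*$, a bounded computation with $O(n)$ words selects an $\Omega$ for which $J(x^*)\Omega$ lies in a compact set of regular matrices. The compact set and the required distance are independent of $f\in\mathcal F_\beta$.*

*Proof.* Let $\Phi(M)$ be the product of the leading minors of orders $b,2b,\dots,pb$ and the determinants of $K,O_q,O_m$ for each $A_k$, with denominators cleared by powers of those minors. Then $\Phi$ is a polynomial, and $\Phi(M)\ne0$ implies that $M$ is regular. If $M$ is block diagonal with cyclic shifts as its blocks, all the matrices involved are permutations. Hence $\Phi$ is not identically zero.

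Choose an integer $d>\deg\Phi$, and let $\Omega(t)$ have entries $t^{d^{(i-1)n+j}}$. For nonsingular $J$, the polynomial $\Omega\mapsto\Phi(J\Omega)$ is nonzero, and this substitution sends its distinct monomials to distinct powers of $t$. Thus $\Phi(J\Omega(t))\ne0$ for some integer $1\le t\le d^{n^2+1}$. By compactness, the maximum of $|\Phi(J\Omega(t))|$ over these $t$ is at least some $c>0$ whenever $\|J\|,\|J^{-1}\|\le\beta$.

At the starting point $x$, evaluate each $\Phi(J(x)\Omega(t))$ monomial by monomial, obtaining an entry from (5) whenever it is needed. Select a value of largest modulus. The errors are $O(\|x-x^*\|)$, so the selected matrix satisfies $|\Phi(J(x^*)\Omega)|\ge c/2$ if $x$ is close enough to $x^*$. ∎

*Proof of Theorem 1.* First consider the errors, allowing constants to depend on $n,p,\varepsilon$ and $\beta$. For $x$ near $x^*$, the number $h$ is comparable to $\|x-x^*\|$, and $M$ lies in a compact set of regular matrices. Formula (5) has error $O(\mu_0\|v\|)$.

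Steps (a) to (c) consist of multiplications and of inversions of matrices with bounded inverses. Hence, if products with $A_k$ have relative error $O(\mu_{k-1})$, then $G_k$ has error $O(\mu_{k-1})$. Since $\mu_{j-1}=\mu_j^r$, Lemma 1 and induction show that the batched products with $M^{(k)}_{j+1}$ have relative error $O(\mu_j)$. Thus every $G_k$ has error $O(h)$.

It follows that step 3 applies $J(x)^{-1}$ with relative error $O(h)$. Each correction therefore multiplies $\|y-x^*\|$ by $O(h)$, and the new iterate has error $O(\|x-x^*\|^{\kappa+1})$.

Next we count evaluations. Each product with $A_k$ in step 2 costs $(1+1/L)^{k-1}$ products with $M^{(k)}$, and each of these costs $kb$ component evaluations. By Lemma 2, step 2 costs at most

$$\sum_{k=1}^p(1+2/L)b\,(1+1/L)^{k-1}kb=(1+o(1))\frac{p+1}{2p}n^2.$$

In step 3, a solution with $M_k$ needs at most $2m$ products with $M_k$ and one solution with $M_{k+1}$. A solution with $M$ therefore needs at most

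$$2m\sum_{k=1}^p(m+1)^{k-1}<2(m+1)^p$$

products with $M$. Steps 1 and 3 thus cost $O(n^2/L)$ component evaluations.

Finally, the batches occupy $O(nr^{p-1})=O(nb/m)$ words. The matrices $G_k$ and the current table occupy $O(n^2/q)$ words. The total is $o(n^{2-\varepsilon})$. The overhead per iteration is bounded, and $\log(\kappa+1)=(1-p\varepsilon-o(1))\log n$, so the efficiency bound follows. ∎

## 5. An upper bound on the efficiency

**Theorem 2.** *There is an absolute constant $C$ with the following property, for all sufficiently large $n$ and all $S\ge n$. Given a method with storage $S$ and a starting point, there is a system in $\mathcal F_2$, with zero arbitrarily near that point, on which the efficiency is at most*

$$\frac{\log\min(S,n^2)+4\log\log n+C}{n}.$$

With Theorem 1, this proves (1) and (2). The rest of the section gives the proof. The symbols of §§ 2 to 4 are now reused. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $n$.

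The first lemma says that a computed quantity which is small usually has a small derivative.

**Lemma 4.** *Fix a semialgebraic map $\Psi$. Let $\theta$ be uniform in a unit cube of dimension at most $N$, let $y(\theta)$ be computed by a tree of depth at most $N$, and put $\psi=\Psi\circ y$. Almost every $\theta$ has a neighborhood on which one path is followed and $\psi$ is smooth. For $0<\tau<1$ and $\Lambda>0$,*

$$\Pr\bigl\{\|\psi\|\le1,\ \|D\psi\|>\Lambda(\|\psi\|+\tau)\bigr\}\le c^N\Lambda^{-1}\log(2/\tau),$$

*where $c$ depends only on $\Psi$.*

*Proof.* Treat exceptional divisions and square roots as branches. The first assertion holds because the path sets and $\psi$ are semialgebraic.

We use the Milnor–Thom bound in the form given by Ben-Or (1983): a subset of $R^v$ defined by polynomial equations and $h$ polynomial inequalities, all of degree at most $d$ with $d\geq2$, has at most $d(2d-1)^{v+h-1}$ components.

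Introduce a variable for each intermediate result, and sum over paths. The bound shows that, on a line parallel to an axis, a component $\psi_a$ takes any given value at no more than $c_1^N$ smooth points with nonzero derivative. By a change of variable, the integral of $|\psi_a'|/(|\psi_a|+\tau)$ over the part of the line in the cube where $|\psi_a|\le1$ is at most $2c_1^N\log(1+1/\tau)$. Sum over components and axes, and apply Markov's inequality. ∎

**The systems.** Put

$$\nu=\lfloor n/\log n\rfloor,\qquad Q=\lfloor(n-5\nu)^2/2\rfloor,\qquad q=\lfloor\nu/(3\sqrt S)\rfloor,$$

$$\omega=10\lceil Q/(\nu\max(1,q))\rceil+5.$$

Divide the evaluations into consecutive *windows* of length $Q$, numbered from $0$. Let $r_0$ be small and $r_{i+1}=r_i^\omega$. Let $\xi_0$ be the starting point, and define

$$A_0=I+\frac{B}{4n},\qquad A_{i+1}=A_i+r_i^2B_i,\qquad\xi_{i+1}=\xi_i+r_i^3b_i.$$

The entries of $B,B_i,b_i$ are independent and uniform in $[0,1]$.

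Fix a piecewise polynomial $C^2$ function $\phi$ which is $1$ on the ball of radius $1/2$ and $0$ outside the unit ball. Write $\chi_i(x)=\phi((x-\xi_i)/r_i)$ and $a_i(x)=A_i(x-\xi_i)$, and set

$$f^{(i)}=a_0+\sum_{j<i}\chi_j(a_{j+1}-a_j).$$

The $j$th term of the sum has $C^2$ norm $\lesssim r_j$. For small $r_0$, the functions therefore converge to some $f\in\mathcal F_2$ with zero $x^*=\lim\xi_i$. Also, $f^{(i)}=a_i$ on the ball of radius $r_i$ about $\xi_i$, and $f=f^{(i)}$ outside that ball.

We shall prove the following by induction, for a suitable choice of the random entries.

$(*)$ *When the method is applied to $f^{(i)}$, all points evaluated before window $i$ are at distance greater than $2r_i$ from $\xi_i$.*

Assume $(*)$ for $i$, and apply the method to $f^{(i+1)}$. The earlier windows are unchanged. Write $A=A_{i+1}$, $\xi=\xi_{i+1}$, $r=r_i$ and $\chi=\chi_i$. Let $\theta$ denote the random entries in $f^{(i+1)}$. Let $x_1,\dots,x_Q$ be the points in window $i$, and let $z$ be the register contents at its start.

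Put $\Lambda=r^{-1/(2n)}$ and $\tau=r^{\omega+1}$. We shall use

$$\|D\psi\|\le\Lambda(\|\psi\|+\tau)\quad\text{whenever }\|\psi\|\le1\tag{6}$$

for the functions $\psi$ specified below. They come from a finite list of semialgebraic maps, depending only on $n$ and $S$, applied to quantities in the window and their first variations. These quantities are computed by trees of depth $e^{o(i)}$, using forward differentiation for the variations.

Since $\log(1/r_i)=\omega^i\log(1/r_0)$, the failure probabilities in Lemma 4, summed over the list and over all $i$, are less than $1$ for small $r_0$. Fix entries for which (6) and the local smoothness assertion hold in every window. All ranks and discrete choices may also be taken locally constant.

**Two kinds of variation.** We write $\delta$ for differentiation in a direction in $\theta$-space, and refer to the component $f_l$ as row $l$. Call $x_k$ *near* if $\|x_k-\xi_i\|<r$. Let $\rho_l(t)$ be the shortest vector to $\xi$ from the affine hull of the near points at which row $l$ is evaluated among the first $t$ evaluations of the window. Put $d_l(t)=\min(1,\|\rho_l(t)\|)$, with $d_l(t)=1$ if there are no such points.

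If $d_l(t)>0$, let $\ell_l$ be the affine function of least gradient which vanishes at those points and equals $1$ at $\xi$. Varying only $B_i$ and $b_i$ gives a *local variation* with

$$\delta f^{(i+1)}=\chi\ell_le_l,\qquad\delta\xi=-A^{-1}e_l,\qquad\|\delta\theta\|\lesssim r^{-3}/d_l(t).\tag{7}$$

It leaves unchanged the earlier windows, the first $t$ values in this window, and the first $t+1$ points.

A *global variation* varies $B$, adding a matrix $\Delta$ to every $A_j$ and fixing every $\xi_j$. It has $\|\delta\theta\|\lesssim\|\Delta\|$ and

$$\delta f^{(i+1)}(x)=\Delta g(x),\qquad g(x)=x-\xi_0-\sum_{j\le i}\chi_j(x)(\xi_{j+1}-\xi_j).$$

Let $Z_l$ be spanned by $\xi-\xi_i$ and the vectors $g(x_k)$ for all evaluations of row $l$ in the window. At a near point, $g(x)=x-\xi+(1-\chi(x))(\xi-\xi_i)$. Hence $Z_l$ contains $x_k-\xi$ for every near point of row $l$.

There is an integer $D$ such that the set $\mathcal L$ of rows evaluated at most $D$ times in the window satisfies

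$$|\mathcal L|\ge D+5\nu.$$

Otherwise, summing over $D$ the number of rows evaluated more than $D$ times would give $Q>\sum_{D=0}^{n-5\nu}(n-5\nu-D)\ge(n-5\nu)^2/2$. For $l\in\mathcal L$ we have $\dim Z_l\le D+1$.

For $\lambda<1$, let $t(\lambda)$ be the first $t$ at which some $l\in\mathcal L$ has $d_l(t)\le\lambda$, or $\infty$ if there is none.

**Lemma 5.** *If $j\in\mathcal L$ and $d_j(t)\le\lambda$, where $\tau\le\lambda<1$, then all but at most $D+1$ rows satisfy $d_l(t)\le\lambda r^{-4}$.*

*Proof.* If $d_l(t)>\lambda r^{-4}$, apply (6) to $\rho_j(t)$ in the direction (7). The points are fixed, so $\delta\xi-\delta\rho_j(t)\in Z_j$. Thus $\operatorname{dist}(A^{-1}e_l,Z_j)\lesssim\Lambda r$. Since $A$ is well conditioned and $r$ is small, this can hold for at most $\dim Z_j$ indices $l$. ∎

**Lemma 6.** *If $\lambda<1$ and $\lambda r^{10}\ge\tau$, then $t(\lambda r^{10})\ge t(\lambda)+\nu\max(1,q)$.*

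*Proof.* By Lemma 5, more than $\nu$ rows of $\mathcal L$ have reached the level $\lambda$ by time $t(\lambda r^4)$. They do so at distinct times, none earlier than $t(\lambda)$. This settles the case $q=0$, without any use of the storage bound.

Let $q\ge1$. Put $t_0=t(\lambda)-1$ and $t_1=t(\lambda r^{10})$, and suppose that $t_1\le t_0+q\nu$. Call a row of $\mathcal L$ *quiet* if it is evaluated at most $q$ times in $(t_0,t_1]$. At least $D+4\nu$ rows are quiet. Set

$$m'=\lceil S/\nu\rceil,\qquad m=qm'+1.$$

Then $(2q+1)m\le9q^2S/\nu\le\nu$.

For $\gamma\in R^{\mathcal L}$, take the linear combination of the variations (7), at time $t_0$, with coefficients $\gamma_l$. Denote differentiation in this direction by a prime. Then $\xi'=-A^{-1}\gamma$. The vectors $x_k'(\gamma)$ vanish for $k\le t_0$. Afterwards they are determined by differentiating the operations of the method, with an evaluation of row $l$ at $x_k$ contributing

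$$Df_l^{(i+1)}(x_k)\,x_k'(\gamma)+\gamma_l\chi(x_k)\ell_l(x_k).\tag{8}$$

Choose an $n\times m$ matrix $\Gamma$, with orthonormal columns in $R^{\mathcal L}$, whose range makes an angle $\gtrsim1$ with every $AZ_l$, $l\in\mathcal L$. A generic range meets these spaces trivially, since $m+D+1\le|\mathcal L|$. By compactness, $\Gamma$ can therefore be taken from a finite list depending only on $n$. We hold it fixed, and put $X=A^{-1}\Gamma$.

Let $Z_l(t)$ be spanned by $Z_l$ and the vectors $x_k'(\gamma)$ and $Dg(x_k)x_k'(\gamma)$, for $\gamma\in\operatorname{range}\Gamma$ and evaluations $k\in(t_0,t]$ of row $l$. Let $\Pi_l(t)$ be the orthogonal projector onto $Z_l(t)^\perp$, and put $R_l(t)=\Pi_l(t)X$. For quiet rows and $t\le t_1$,

$$\dim Z_l(t)\le D+1+2qm.$$

For $0\le a\le q$, set $\lambda_a=r^{2-a/n}\le r$. Say that a quiet row has *status $a$* at time $t$ if $R_l(t)$ has at least $m-am'$ singular values not exceeding $\lambda_a$. By the choice of $\Gamma$, no row has any status at time $t_0$.

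By Lemma 5, some quiet row $j$ has $d_j(t_1)\le\lambda r^6$. Write $\rho_j(t_1)=\sum\alpha_k(\xi-x_k)$ with smooth coefficients summing to $1$. Differentiation gives $\xi'-\rho_j'(t_1)\in Z_j(t_1)$ for $\gamma\in\operatorname{range}\Gamma$. Hence (6) and (7) give $\|R_j(t_1)\|\lesssim\Lambda r^3$, so row $j$ has status $0$ at time $t_1$.

We claim that, if any quiet row $j$ has status $a<q$ at a time $t\le t_1$, then at least $\nu+1$ quiet rows have status $a+1$ at that time.

To prove this, let $Y$ be a semialgebraic choice of orthonormal right singular vectors for the $m-am'$ smallest singular values of $R_j(t)$. Put $\psi=R_j(t)Y$, so $\|\psi\|\le\lambda_a$. Consider a global variation whose rows $\Delta_l$ satisfy

$$\delta z=0,\qquad\Delta_l\perp Z_l(t)\quad\text{for all }l.\tag{9}$$

The condition $\delta z=0$ consists of at most $S$ linear equations in $\Delta$.

By induction over the operations, (9) fixes every register throughout the window, and hence fixes the functions $\ell_l$. The variation of (8) is then $\Delta_lDg(x_k)x_k'(\gamma)=0$ for $k\le t$, by a second induction. Thus $\delta\Pi_j(t)=0$, and

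$$\delta\psi=\Pi_j(t)A^{-1}(-\Delta XY+\Gamma\,\delta Y).$$

By (6), every column of $\Delta XY$ is at distance $\lesssim\Lambda\lambda_a\|\Delta\|$ from the space

$$V=AZ_j(t)+\operatorname{range}\Gamma,\qquad\dim V\le D+1+\nu.\tag{10}$$

Suppose that more than $D+1+2\nu$ quiet rows lack status $a+1$. For each such row, $R_l(t)Y$ has at least $m'$ singular values greater than $\lambda_{a+1}$, by interlacing. There is therefore an $m'$-dimensional space of rows $\Delta_l\perp Z_l(t)$ on which

$$\|\Delta_lXY\|\ge\lambda_{a+1}\|\Delta_l\|.$$

Choose a maximal minor of an orthonormal basis of $V$. By Cramer's rule, $V$ is a graph, with coefficients at most $1$ in modulus, over the corresponding $\dim V$ coordinates. Discard the rows with those indices. More than $\nu$ rows remain, and any vector $y$ supported on them has $\operatorname{dist}(y,V)\gtrsim\|y\|$.

The matrices $\Delta$ supported on the remaining rows, with each row in its chosen space, form a space of dimension greater than $\nu m'\ge S$. Some nonzero member therefore satisfies (9). By (10), $\lambda_{a+1}\lesssim\Lambda\lambda_a$. This is impossible for small $r$, because $\lambda_{a+1}=\Lambda^2\lambda_a$. At least $2\nu-1\ge\nu+1$ quiet rows thus have status $a+1$, and the claim is proved.

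Let $s_a$ be the first time at which a quiet row has status $a$. A row acquires a status only when it is evaluated, so the claim gives $s_a\ge s_{a+1}+\nu$. Hence $s_0\ge s_q+q\nu>t_0+q\nu\ge t_1$, a contradiction. ∎

*Proof of Theorem 2.* Apply Lemma 6 repeatedly, starting with $\lambda=r$. By the definition of $\omega$, every $l\in\mathcal L$ has $d_l(Q)>r^{\omega-4}$. The variation (7) for such a row, with $t=Q$, fixes all the points $x_k$ and has $\|\delta\xi\|\gtrsim1$. Applying (6) to $x_k-\xi$ shows that either $\|x_k-\xi\|>1$ or

$$\|x_k-\xi\|+\tau\gtrsim r^{\omega-1}/\Lambda.$$

Hence $\|x_k-\xi\|>2r^\omega=2r_{i+1}$. The same holds for earlier points, by $(*)$ and $\|\xi-\xi_i\|\lesssim r^3$. This completes the induction.

The method therefore evaluates the same points for $f$ as for $f^{(i)}$ before window $i$. All these points are at distance at least $r_i=r_0^{\omega^i}$ from $x^*$. The efficiency is thus at most $(n\log\omega)/Q$. Finally,

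$$\omega=O\bigl(\min(\sqrt S,n)\log^2n\bigr),\qquad Q=\tfrac12n^2\bigl(1-O(1/\log n)\bigr),$$

which gives the stated bound. ∎

## 6. Methods which are exact for linear systems

One iteration of Brown's or Brent's method solves a linear system exactly. Elimination by rows, as in Purcell (1953), does this with $n(n+3)/2$ component evaluations and $n^2/4+O(n)$ words, since the flat defined by $j$ equations can be held in a $j\times(n+1-j)$ array. We now show that this storage cannot be substantially reduced.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for $0<\eta\le1/10$ and $n\ge n_0(\eta)$. If a method with storage $S$ terminates with the exact solution of every linear system in some nonempty open set, using at most $(\frac12+\eta^4)n^2$ component evaluations, then*

$$S\ge(\tfrac14-C\eta)n^2.$$

Write the system as an $n\times(n+1)$ matrix $F$, with null vector $\xi=(x^*,1)$. Evaluation $k$ returns $F_ly_k$ for some row $l$, where $y_k=(x_k,1)$.

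There are countably many finite paths, each followed on a semialgebraic set. We may therefore restrict $F$ to an open set on which one path is followed, all quantities are smooth, and all ranks below are constant.

Let $W_l(t)$ be the span of the $y_k$, $k\le t$, used for row $l$, and put $g_l(t)=\dim W_l(t)$. Omission of $t$ means the end of the computation. A variation $\delta F=\Delta$ with $\Delta_l\perp W_l(t)$ for all $l$ fixes the first $t$ values and the first $t+1$ points.

It follows that $\xi\in W_l$ for every $l$, since otherwise such a variation would move the solution without changing the output. Number the rows in the order in which $\xi$ enters their spaces. Let $K_j$ be the kernel of the first $j$ rows.

At the time $t$ when $\xi$ enters $W_j(t)$, any row $l>j$ can be varied, orthogonally to $W_l(t)$, so that $\Delta\xi=e_l$. This fixes $W_j(t)$, and so $\delta\xi\in W_j$. These vectors and $\xi$ span $K_j$, so $K_j\subseteq W_j$. If row $j$ is evaluated $n+1-j+w_j$ times, then

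$$w_j\ge0,\qquad\dim(W_j/K_j)\le w_j,\qquad\sum_jw_j\le\eta^4n^2.\tag{11}$$

Call an evaluation $k$ of row $a$ *new* if $y_k\notin W_a(k-1)$. Call it *fresh for* a row $b\ne a$ if $y_k\notin W_a(k-1)+W_b(k-1)$. Let $N_{ab}(t)$ count the evaluations of $a$ up to time $t$ which are fresh for $b$. Then

$$N_{ab}(t)+N_{ba}(t)=\dim\bigl(W_a(t)+W_b(t)\bigr).\tag{12}$$

**Lemma 7.** *Put $D_a=\sum_{b>a}N_{ba}$. Then $\sum_{b<a}N_{ab}\le2nw_a$ and $\sum_aD_a\le2\eta^4n^3$. If $g$ new evaluations of row $a$, and a set $B$ of rows $b>a$, give a matrix $(F_by_k)$ of rank $\rho$, then*

$$(g-\rho)(|B|-\rho)\le D_a.\tag{13}$$

*Proof.* For the moment let $B$ be any set of rows other than $a$. If evaluation $k$ is fresh for $b\in B$, vary row $b$ orthogonally to $W_a(k-1)+W_b(k-1)$, with $\Delta_by_k=1$. This changes the entry $(b,k)$ of the matrix, but changes no other entry in that column or in an earlier one.

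The resulting variations of the matrix are therefore independent. They are tangent to the manifold of matrices of rank $\rho$. So the number of fresh pairs is at most

$$g|B|-(g-\rho)(|B|-\rho)\le2n\rho.$$

Take all the new evaluations of $a$ and all $b<a$. Then $\rho\le w_a$ by (11), which proves the first assertion. Summation over $a$ proves the second. By (12), at most $N_{ba}$ new evaluations of $a$ fail to be fresh for $b$, and this gives (13). ∎

*Proof of Theorem 3.* Let $m=\lceil\eta n\rceil$, and let $H$ consist of the first $\lfloor n/2\rfloor$ rows. Divide the rows in $(n/2,\,n-2m]$ into residue classes modulo $m$. By (11) and Lemma 7, one class $j_1<\dots<j_p$ satisfies

$$\sum_iw_{j_i}\le3\eta^3n,\qquad\sum_iD_{j_i}\le3\eta^3n^2.$$

Here $p\le1/\eta$, $pm=n/2-O(\eta n)$, and each $w_{j_i}\le m/6$. Let $t_0$ be the first time at which one of these rows, say $j$, has exactly $m$ new evaluations left.

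We first show that the rows of $H$ have only $O(\eta n^2)$ evaluations left at time $t_0$. By Lemma 7, there are only $O(\eta^2n)$ rows $l\in H$ with $N_{jl}>m/2$. By (11), these rows have $O(\eta^2n^2)$ evaluations altogether.

For any other $l\in H$, put $U=W_l(t_0)\cap W_j(t_0)\cap K_j$. By (11) and (12),

$$\dim U\ge g_j(t_0)-N_{jl}-w_j\ge n+1-j-\tfrac53m\ge m/3.$$

Let $\rho$ be the rank of rows $l+1,\dots,j$ on $W_l(t_0)$. These rows vanish on $U$, so $g_l(t_0)-\rho\ge\dim U$. Hence (13) gives $\rho\ge j-l-3D_l/m$, and therefore

$$g_l(t_0)\ge n+1-l-2m-3D_l/m.$$

Row $l$ thus has at most $w_l+2m+3D_l/m$ evaluations left. The sum of these numbers is $O(\eta n^2)$.

Next let $V_i$ be the matrix whose columns are the last $m$ new vectors $y_k$ for row $j_i$, and put $V=(V_1,\dots,V_p)$. All these vectors are used after time $t_0$.

By (11) and (13), rows $j_i+1,\dots,j_i+m$ have rank at least $m-\sqrt{D_{j_i}}-w_{j_i}$ on $K_{j_i}\cap\operatorname{range}V_i$. They vanish on the corresponding spaces with larger $i$. By the Cauchy–Schwarz inequality,

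$$\operatorname{rank}V\ge\sum_i\bigl(m-\sqrt{D_{j_i}}-w_{j_i}\bigr)\ge n/2-O(\eta n).$$

On the other hand, $\operatorname{rank}(F_HV)\le\sum_iw_{j_i}=O(\eta^3n)$.

Finally, consider variations $\Delta$ supported on $H$ which fix the registers at time $t_0$ and satisfy $\Delta_ly_k=0$ for all later evaluations of rows $l\in H$. They form a space of dimension at least

$$|H|(n+1)-S-O(\eta n^2).$$

Such variations fix all later points, so $\delta V=0$. Hence $\Delta_HV$ lies in the tangent space at $F_HV$ to the matrices of the same rank, which has dimension $O(\eta^3n^2)$. The dimension of our space is therefore at most

$$|H|(n+1-\operatorname{rank}V)+O(\eta^3n^2).$$

Comparing the two bounds gives $S\ge|H|\operatorname{rank}V-O(\eta n^2)\ge n^2/4-O(\eta n^2)$. ∎

## 7. A comparison of efficiencies, and some open questions

Table 1 gives the limit of $nE/\log n$ for several methods, together with the bound of Theorem 2 for the same storage. The first three entries in the third column are from Brent (1973). The others are rounded down from Theorem 1.

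TABLE 1. *Asymptotic values of $nE/\log n$*

| Method | Storage | Attained | Upper bound |
|---|---|---|---|
| Discrete Newton | $O(n^2)$ | 0 | 2 |
| Best Shamanskii or secant method $S_k$ | $O(n^2)$ | 1 | 2 |
| Best $T_k$ | $O(n^2)$ | 2 | 2 |
| § 3, $p=2$ | $n^{1.9}$ | 1.06 | 1.9 |
| § 3, $p=9$ | $n^{1.99}$ | 1.63 | 1.99 |
| § 3, $p=31$ | $n^{1.999}$ | 1.87 | 1.999 |

For every $\varepsilon<1/8$, the method with $p=2$ and $n^{2-\varepsilon}$ words is asymptotically more efficient than Shamanskii's method with a full Jacobian in store.

The construction also separates exact from approximate solution of linear equations. If the matrix is regular in the sense of § 3, as almost every matrix is, we may take $\Omega=I$ and regard $h$ as a free parameter. One iteration then gives a solution with relative error $O(h)$, for arbitrarily small $h$, using at most $(1+o(1))n^2(p+1)/(2p)$ component evaluations and $n^{2-\varepsilon}$ words, for any fixed $\varepsilon<1/p$. When $p$ is large, Theorem 3 shows that an exact solution with this number of evaluations needs nearly $n^2/4$ words.

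The price is numerical stability. Formula (3) depends on severe cancellation, and Lemma 3 has a very large initial cost. Our results concern words of unlimited precision, not bits, and we have made no numerical experiments. It would be interesting to know whether a stability requirement restores the threshold $n^2/4$ for iterative methods.

We have also not determined the efficiency for a fixed $\varepsilon>0$. The term $\sqrt\varepsilon$ in (1) arises because the cost of applying $M^{-1}$ in step 3 is multiplied by $m+1$ at each level of elimination. Whether this multiplication is unavoidable remains open.
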